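# The Price of No-Cloning for the Quantum Multiple-Access Channel with Cribbing Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereg, Deppe, and Boche model cribbing on a quantum multiple-access channel (MAC) by a memoryless cribbing channel, because Transmitter 1's input cannot be cloned. We determine the resulting worst-case rate loss when the cribbing channel and the code are both optimized, with the MAC and Transmitter 1's input dimension $d$ held fixed. The benchmark is their noiseless-cribbing region, evaluated on quantum inputs. Up to an additive $O(\log\log(db))$ bits, where $b$ is the output dimension, every MAC retains one half of the benchmark rates with strictly-causal cribbing, and two thirds with causal cribbing. We construct high-dimensional MACs for which no memoryless cribbing channel and no code can improve these fractions. The bound of two thirds holds even for non-causal cribbing. If the cribbing system is classical, the optimal fraction is one half in all three scenarios. Thus, the state collapse caused by a cribbing measurement can be a resource.

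## I. Introduction

On a multiple-access channel (MAC), a transmitter who overhears the other transmitter can help to deliver her message. Willems and van der Meulen [1] determined the capacity regions when this *cribbing* is perfect. Asnani and Permuter [2] treated partial and controlled cribbing. Classically, the best cribbing device is a copier: it reveals the whole input and leaves it intact.

Pereg, Deppe, and Boche [3] introduced the quantum problem. Their starting point is that the no-cloning theorem [4] rules out such a copier. They therefore pass the first input through a *cribbing channel*, with one output for the MAC and one for the second transmitter to measure. For classical inputs and noiseless cribbing, they obtain single-letter capacity regions. For quantum inputs, they derive decode-forward inner bounds, and point out that a causal measurement may collapse the state that is about to enter the MAC.

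The role of no-cloning in [3] is qualitative. It is not evident that it costs any rate. The messages are classical, the codewords of a good code are nearly orthogonal, and orthogonal states can be copied. One might therefore hope to extend the noiseless-cribbing regions to quantum inputs, through a well-designed cribbing channel and better coding.

In this paper, we determine how far such an improvement can go in the worst case. We fix the MAC and the dimension of the first transmitter's input, and optimize over all memoryless cribbing channels and all codes. The table gives the largest fraction of the perfect-cribbing rates that can be guaranteed for every MAC, up to an additive term that is doubly logarithmic in the dimensions.

| Scenario | Quantum cribbing system | Classical cribbing system |
|---|---|---|
| Strictly causal | $1/2$ | $1/2$ |
| Causal | $2/3$ | $1/2$ |
| Non-causal | $2/3$ | $1/2$ |

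The converse parts are the main contribution. They allow inputs that are entangled across channel uses, collective measurements, and cribbing systems of any finite dimension. They rest on a family of states that is hard to copy for all channels simultaneously. The direct part for $2/3$ uses state collapse deliberately: the second transmitter steers the first input of the MAC by her measurement.

Section II defines the model and reviews earlier work, and Section III states two lemmas. Section IV contains the main results. Section V treats classical cribbing systems, and Section VI concludes. The lemmas and theorems are proved in the appendices.

## II. Definitions and Related Work

### A. Notation, States, and Information Measures

All systems are finite-dimensional, and logarithms are in base 2. We write $[n]=\{1,\dots,n\}$, and $\psi=|\psi\rangle\langle\psi|$ for a unit vector. The operator, trace, and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. A contraction is an operator with $\|V\|\le 1$. Entropy and mutual information are denoted by $H$ and $I$. The letter $c$ stands for a universal constant, whose value may change from line to line.

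### B. Quantum Multiple-Access Channel

Fix a quantum channel $\mathcal N_{A_1'A_2\to B}$, and let $d=\dim A_1'$ and $b=\dim B$. Alice 1 sends $A_1$ through a cribbing channel $\mathcal L_{A_1\to A_1'E}$. Alice 2 measures $E$ and prepares $A_2$. Bob receives $B$. Both channels are memoryless.

**Definition 1.** A cribbing channel is *admissible* if $\dim A_1=d$.

An admissible channel is an arbitrary device inserted into Alice 1's line. It may be tailored to $\mathcal N$, and it may disturb the signal. The dimension constraint prevents it from hiding an additional link between the transmitters.

We say that $E$ is *classical* if it holds only the outcome of a quantum instrument. Following [3], $\mathcal L$ is *robust* if $I(A_0;A_1'|E)=0$ for every input state on $A_1$ and a reference system $A_0$.

### C. Coding with Cribbing

The messages $M_k\in[2^{nR_k}]$, $k=1,2$, are independent and uniform, and we write $M=(M_1,M_2)$. Alice 1 prepares an arbitrary state $\rho^{m_1}$ on $A_1^n$. Alice 2 performs adaptive measurements on the cribbing systems available to her, and prepares her input from the outcomes and $m_2$. When she sends $A_{2,i}$, she has access to $E^{i-1}$ in the *strictly-causal* scenario, to $E^i$ in the *causal* scenario, and to $E^n$ in the *non-causal* scenario. Bob estimates $M$ by measuring $B^n$.

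The closures of the sets of rate pairs that are achievable with vanishing average error satisfy
$$\mathcal C_{\text{s-c}}(\mathcal N\circ\mathcal L)\subseteq\mathcal C_{\text{caus}}(\mathcal N\circ\mathcal L)\subseteq\mathcal C_{\text{n-c}}(\mathcal N\circ\mathcal L).$$
Our converses also allow the measurements to depend on $m_2$. Our direct parts do not use this freedom.

### D. Related Work

We rely on the following results.

**Theorem 1** (see [3, Sec. IV]).

1) Let $(U,X_1,X_2)\sim p_Up_{X_1|U}p_{X_2|U}$, with input states $\theta^{x_1}_{A_1}\otimes\zeta^{x_2}_{A_2}$. Then $\mathcal C_{\text{s-c}}(\mathcal N\circ\mathcal L)$ contains all rate pairs with
$$R_1\le I(X_1;E|U),\qquad R_2\le I(X_2;B|X_1U),\qquad R_1+R_2\le I(X_1X_2;B).\tag{1}$$

2) Suppose that the inputs are classical and $\mathcal L$ copies $X_1$. Then $\mathcal C_{\text{s-c}}$ is the union of the regions
$$R_1\le H(X_1|U),\qquad R_2\le I(X_2;B|X_1U),\qquad R_1+R_2\le I(X_1X_2;B)\tag{2}$$
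over $p_Up_{X_1|U}p_{X_2|U}$. Furthermore, $\mathcal C_{\text{caus}}=\mathcal C_{\text{n-c}}$ is the union of (2) over all $p_{X_1X_2}$, with $U$ constant.

In [3], and in subsequent work on quantum relay channels [5], the channel to the cooperating party is given. Quantitative forms of no-cloning include optimal cloning fidelities [6], capacities of cloning channels [7], and information–disturbance tradeoffs [8]–[10]. These concern a prescribed cloner, a prescribed ensemble, or the set of all states. Here, a code may use only those states that the cribbing channel copies well, and the cribbing channel may be chosen to suit the code. We are not aware of an earlier bound on this joint optimization.

### E. Perfect Cribbing

**Definition 2.** Consider a distribution $p_{UX_1X_2}$ and states $\theta^{x_1}\otimes\zeta^{x_2}$ that enter $\mathcal N$ directly. Assume that for every $u$, the states $\theta^{x_1}$ with $p(x_1|u)>0$ are pure and mutually orthogonal. The *perfect-cribbing region* $\mathcal R^{\rm PC}_{\text{caus}}(\mathcal N)$ is the union of (2) over all such ensembles. The region $\mathcal R^{\rm PC}_{\text{s-c}}(\mathcal N)$ is the union over those of the form $p_Up_{X_1|U}p_{X_2|U}$.

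Our direct parts hold for a larger benchmark. Let $\mathcal R^*(\mathcal N)$ be the union of
$$R_1\le\log d,\qquad R_2\le I(X_2;B|X_1),\qquad R_1+R_2\le I(X_1X_2;B)\tag{3}$$
over all $p_{X_1X_2}$ and all states $\theta^{x_1}\otimes\zeta^{x_2}$. Since $H(X_1|U)\le\log d$ in Definition 2, and $I(X_2;B|X_1U)\le I(X_2;B|X_1)$, we have
$$\mathcal R^{\rm PC}_{\text{s-c}}(\mathcal N)\subseteq\mathcal R^{\rm PC}_{\text{caus}}(\mathcal N)\subseteq\mathcal R^*(\mathcal N).\tag{4}$$

*Remark 1.* If $E$ were a perfect clone, then (1) would become (2) for the ensembles of Definition 2. The benchmark also has a physical meaning. In decode-forward coding, Alice 2 knows the sequence $u^n$ before a block begins. If she could choose a basis in which $A_{1,i}$ is measured in flight, in the spirit of controlled cribbing [2], she would read $x_{1,i}$ without disturbing it. A memoryless cribbing channel has to act without knowing $u_i$.

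*Remark 2.* If $\mathcal N$ begins by measuring its inputs in fixed bases, then Definition 2 gives the regions in part 2 of Theorem 1. Indeed, replacing $X_1$ and $X_2$ by the measurement outcomes does not decrease any bound in (2). Hence, nothing is lost for classical-quantum MACs.

## III. Information-Theoretic Tools

We use three standard facts (see [11], [12]).

- **(F1)** For a classical-quantum state, $I(X;B)\le\sum_xp(x)D(\rho_B^x\|\gamma)$ whenever $\gamma\succeq0$ and $\operatorname{Tr}\gamma\le1$. Here, $D(\cdot\|\cdot)$ is the relative entropy.
- **(F2)** If $\sum_xp(x)\frac12\|\rho_B^x-\tilde\rho_B^x\|_1\le\varepsilon$, then the two values of $H(B|X)$ differ by at most $\varepsilon\log b+1$.
- **(F3)** For a projective measurement $\{\Pi_f\}$ with $k$ outcomes, $\rho\preceq k\sum_f\Pi_f\rho\Pi_f$.

For an operator $V:\mathbb C^d\to\mathbb C^d\otimes\mathcal H_E$, define
$$\Phi_V(Z)=V^\dagger(Z\otimes\mathbb 1)V,\qquad\sigma(V)=\tfrac1d\operatorname{Tr}_{\mathbb C^d}(VV^\dagger),\qquad\lambda(V)=\|\sigma(V)\|.$$
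The nonzero eigenvalues of $\sigma(V)$ are those of the normalized Choi matrix of $\rho\mapsto\operatorname{Tr}_E(V\rho V^\dagger)$. For a projector $P$, the norm $\|\Phi_V(P)\|$ is the largest probability with which this map can produce an output that passes the test $P$.

Our first lemma provides a family of states such that *every* map with small Choi eigenvalues can hit only about $d$ disjoint small groups of them.

**Lemma 2.** There are universal constants $c_0,d_0$ for which the following holds. Let $d\ge d_0$, $d\le N\le2^{\sqrt d}$, and $\kappa=c_0\log^2N$. There exist unit vectors $|\psi_x\rangle\in\mathbb C^d$, $x\in[N]$, with the two properties below, where $\psi_{\mathcal S}=\sum_{x\in\mathcal S}\psi_x$.

1) If $|\mathcal S|\le d$, then $\|\psi_{\mathcal S}\|\le\kappa$, and the singular values of the matrix with columns $|\psi_x\rangle$, $x\in\mathcal S$, are within $\sqrt{\kappa|\mathcal S|/d}$ of 1.

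2) Let $V$ be any contraction, $L\in[d]$, and $\varepsilon\ge2\kappa(L/d+\lambda(V))$. Then every collection of disjoint sets $\mathcal S$ with $|\mathcal S|\le L$ and $\|\Phi_V(\psi_{\mathcal S})\|>\varepsilon$ has at most $4\kappa^2d/\varepsilon^2$ members.

The proof, in Appendix A, reduces the number of Kraus operators by random sampling before taking a union bound. This is in the spirit of Maurey's empirical method and of Lancien and Winter [13].

Large Choi eigenvalues are few in number. The second lemma will show that they reveal little to Alice 2.

**Lemma 3.** Let $\mathcal L$ be admissible, let $\{\Pi_f\}$ be a projective measurement on $E$, and let $D_f\ge\min\{d,\operatorname{rank}\Pi_f\}$ be positive numbers. There are states $\gamma_f$ such that for every $n$ and every input to $\mathcal L^{\otimes n}$,
$$\Pi_{f^n}\,\rho_{E^n}\,\Pi_{f^n}\preceq\bigotimes_{i=1}^nD_{f_i}\gamma_{f_i},\qquad\text{where }\Pi_{f^n}=\bigotimes_{i=1}^n\Pi_{f_i}.$$

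See Appendix B for the proof.

## IV. Main Results

For a rate pair $\mathbf R=(R_1,R_2)$, write
$$[\beta\mathbf R-\Delta]_+=\big(\max\{\beta R_1-\Delta,0\},\ \max\{\beta R_2-\Delta,0\}\big).$$
In the theorems below, $\Delta=c\log\log(4db)$, with a sufficiently large universal constant $c$.

Both of our examples have the following form.

**Definition 3.** A *test MAC* is specified by projectors $\{P_x\}$ on $\mathbb C^d$ and a parameter $\tau\in(0,1]$. Alice 2 has a classical input $x$. The channel measures $A_1'$ with $\{P_x,\mathbb 1-P_x\}$. It sets $Y=x$ on the first outcome and $Y=\bot$ on the second. Bob receives $Y$ with probability $\tau$, and an erasure symbol otherwise.

In the examples, $d=2^J$ for a sufficiently large integer $J$. Both have $\Delta=O(\log J)$.

### A. Strictly-Causal Cribbing

Let $r=\lfloor d/J^7\rfloor$. Apply Lemma 2 with $N=r2^{J^2}$, and partition $[N]$ into sets $\mathcal S_x$ of size $r$, for $x\in[2^{J^2}]$. The *subspace-test MAC* $\mathcal N_{\rm sub}$ is the test MAC with $\tau=1/J$, where $P_x$ projects onto the span of the vectors indexed by $\mathcal S_x$.

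**Theorem 4.**

1) For every quantum MAC $\mathcal N$ and every $\mathbf R\in\mathcal R^*(\mathcal N)$, there is an admissible $\mathcal L$, with classical $E$, such that
$$[\tfrac12\mathbf R-\Delta]_+\in\mathcal C_{\text{s-c}}(\mathcal N\circ\mathcal L).$$

2) For large $J$, the pair $(J-7\log J-1,\,0)$ belongs to $\mathcal R^{\rm PC}_{\text{s-c}}(\mathcal N_{\rm sub})$. Yet, for every admissible $\mathcal L$, all pairs in $\mathcal C_{\text{s-c}}(\mathcal N_{\rm sub}\circ\mathcal L)$ satisfy
$$2R_1+R_2\le J+7\log J+6.\tag{5}$$

3) If $\mathcal L$ in part 2 is also robust, then $R_1+R_2\le3$.

Appendix C contains the proof. In part 1, Alice 1 addresses half of her transmissions to Alice 2, and lets the other half pass to the MAC. By part 2, no approximate cloner improves on this for $\mathcal N_{\rm sub}$, to leading order.

*Remark 3.* Robust cribbing is the case singled out in [3] because Alice 2's system is at least as informative as the MAC input. Part 3 shows that imposing it can reduce a rate of about $\log d$ to a constant.

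### B. Causal and Non-Causal Cribbing

Apply Lemma 2 with $N=d^2$. The *state-test MAC* $\mathcal N_{\rm st}$ is the test MAC with $P_x=\psi_x$ for $x\in[d^2]$, and $\tau=1/2$.

**Theorem 5.**

1) For every quantum MAC $\mathcal N$ and every $\mathbf R\in\mathcal R^*(\mathcal N)$, there is an admissible $\mathcal L$ such that
$$[\tfrac23\mathbf R-\Delta]_+\in\mathcal C_{\text{caus}}(\mathcal N\circ\mathcal L).$$

2) For large $J$, the pair $(J-4\log J-1,\,0)$ belongs to $\mathcal R^{\rm PC}_{\text{caus}}(\mathcal N_{\rm st})$. Yet, for every admissible $\mathcal L$, all pairs in $\mathcal C_{\text{n-c}}(\mathcal N_{\rm st}\circ\mathcal L)$ satisfy
$$3R_1+2R_2\le2J+c\log J.\tag{6}$$

The proof appears in Appendix D. For the direct part, view $X_1$ as a random entry of a random list $T$ of roughly $d$ letters. Put $I_1=I(X_1;B)$ and $I_2=I(X_2;B|X_1)$. The cribbing channel has three modes:

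- In the *pass* mode, it forwards its input.
- In the *copy* mode, it reads an index, reveals it to Alice 2, and prepares that entry of a fixed list.
- In the *steer* mode, it reveals Alice 1's index and prepares an entangled state on $A_1'E$. Alice 2 collapses $A_1'$ onto a random entry of a list of her choice.

Up to $O(\Delta)$, the three bounds in (1) take the following values.

| Mode | Bound on $R_1$ | Bound on $R_2$ | Bound on $R_1+R_2$ |
|---|---|---|---|
| Pass | $0$ | $I_2$ | $I_1+I_2$ |
| Copy | $\log d$ | $I_2$ | $I_1+I_2-I(T;B)$ |
| Steer | $\log d$ | $0$ | $I(T;B)$ |

Each column averages to two thirds of the corresponding bound in (3).

*Remark 4.* The converse splits $\mathcal L$ according to the size of its Choi eigenvalues. Eigenvalues near $2^{-f}$ convey at most about $f$ bits to Alice 2. They leave about $d^22^{-f}$ selectable groups of outputs, which yield about $J-f/2$ bits after the erasures. The two bounds meet at $f=2J/3$. The proof must handle two difficulties: measuring $f$ need not commute with Alice 2's measurement, and a non-causal measurement can correlate different channel uses.

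## V. Cribbing Without State Collapse

If $E$ is classical, then reading it does not disturb the joint state of $A_1'E$. In this case, causality does not improve the worst-case fraction.

**Theorem 6.** Consider $\mathcal N_{\rm sub}$ for large $J$.

1) For every admissible $\mathcal L$ with classical $E$, all pairs in $\mathcal C_{\text{n-c}}(\mathcal N_{\rm sub}\circ\mathcal L)$ satisfy $2R_1+R_2\le J+7\log J+9$.

2) There is an admissible $\mathcal L$, with quantum $E$, such that $(J-c\log J,\,0)\in\mathcal C_{\text{caus}}(\mathcal N_{\rm sub}\circ\mathcal L)$.

We prove the theorem in Appendix E.

Given a scenario and a class of admissible cribbing channels, call a fraction $\beta$ *guaranteed* if there is a constant $c'$ with the following property. For every MAC and every pair $\mathbf R$ in its perfect-cribbing region, some cribbing channel in the class achieves $[\beta\mathbf R-c'\log\log(4db)]_+$. In the non-causal scenario, we use $\mathcal R^{\rm PC}_{\text{caus}}$, in line with Theorem 1.

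**Corollary 7.** Over all admissible cribbing channels, the largest guaranteed fraction is $1/2$ for strictly-causal cribbing, and $2/3$ for causal and non-causal cribbing. Over those with classical $E$, it is $1/2$ in all three scenarios. The same values hold with $\mathcal R^*$ as the benchmark.

This follows from (4) and Theorems 4–6, by letting $J\to\infty$.

## VI. Summary and Discussion

The noiseless-cribbing regions of [3] cannot be extended to all quantum MACs by any choice of admissible memoryless cribbing channel and code. In the worst case, one half or one third of the rate is lost, depending on causality. Our direct parts use decode-forward coding, so other coding schemes cannot improve these worst-case fractions. State collapse, which appears in [3] as interference, doubles the best rate on $\mathcal N_{\rm sub}$ to leading order.

The fractions are sharp as the dimension grows. We do not determine the loss for a fixed small dimension, and our examples are obtained by random selection. Explicit examples, and the optimal order of the additive term, remain open.

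## Appendix A: Proof of Lemma 2

We use three results on Gaussian variables.

- **(G1)** [14, Theorem 1.5] Let $X=\sum_k\xi_kB_k$, with independent standard normal $\xi_k$ and fixed $d_1\times d_2$ matrices $B_k$. Let $v=\max\{\|\sum_kB_k^\dagger B_k\|,\|\sum_kB_kB_k^\dagger\|\}$. Then $\Pr(\|X\|\ge u)\le(d_1+d_2)e^{-u^2/2v}$. By integration, $\mathbb E\|X\|^2\le2v(1+\ln(d_1+d_2))$.
- **(G2)** [15, Theorem 5.6] An $a$-Lipschitz function of independent standard normal variables exceeds its mean by $au$ with probability at most $e^{-u^2/2}$.
- **(G3)** [16, Theorem II.13] Consider a $d\times s$ matrix, $s\le d$, with independent centered normal entries of variance $1/d$. Its singular values are within $(\sqrt s+u)/\sqrt d$ of 1, except with probability $2e^{-u^2/2}$.

Draw $g_1,\dots,g_N\in\mathbb R^d$ with independent centered normal entries of variance $1/d$, and set $|\psi_x\rangle=g_x/\|g_x\|$. Let $G_{\mathcal S}$ be the matrix with rows $g_x^T$, $x\in\mathcal S$.

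### Part 1

Apply (G3) with $u^2=6s\ln N$ to each set of size $s\le d$. With probability at least $3/4$, the singular values of all these matrices $G_{\mathcal S}$ are within $\eta_s=c\sqrt{s\log N/d}$ of 1. For large $d$, we have $\eta_1\le1/2$, so $\frac12\le\|g_x\|\le\frac32$.

After normalization, the singular values are within $4\eta_s$ of 1. In particular, $\|\psi_{\mathcal S}\|\le c\log N$. This gives part 1, and also
$$\psi_{\mathcal S}\preceq4G_{\mathcal S}^TG_{\mathcal S}.\tag{7}$$

### Part 2

For a family $\mathbf S=(\mathcal S_1,\dots,\mathcal S_k)$ of disjoint nonempty sets of size at most $L$, define a seminorm by
$$|V|_{\mathbf S}^2=\sum_{j=1}^k\|(G_{\mathcal S_j}\otimes\mathbb 1)V\|^2.$$

*Step 1: A uniform bound for few Kraus operators.* We show that the vectors can be chosen so that, for all $L\le d$, $t\le N$, all families $\mathbf S$, and all $K:\mathbb C^d\to\mathbb C^d\otimes\mathbb C^t$,
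$$|K|^2_{\mathbf S}\le c\log N\,\Big[\big(kL/d+dt\big)\|K\|^2+k\lambda(K)\Big].\tag{8}$$

First, fix $\mathbf S$ and a contraction $K$. The matrix $(G_{\mathcal S}\otimes\mathbb 1)K$ is a Gaussian series with coefficients $d^{-1/2}(|x\rangle\langle a|\otimes\mathbb 1)K$, for $x\in\mathcal S$ and $a\in[d]$. The two sums in (G1) are $(|\mathcal S|/d)K^\dagger K$ and $\mathbb 1\otimes\sigma(K)$. Hence,
$$\mathbb E|K|^2_{\mathbf S}\le ck\log N\,\big(L/d+\lambda(K)\big).$$
Since the sets are disjoint, $|K|_{\mathbf S}$ is $d^{-1/2}$-Lipschitz in the underlying standard normal variables.

The contractions have a $(1/d)$-net, in operator norm, of size at most $(3d)^{2d^2t}$. There are at most $(N+1)^{kL}$ families for each $(k,L)$, and at most $N^3$ triples $(t,k,L)$. Apply (G2) with $u^2=c(d^2t+kL)\log N$. By the union bound, with probability at least $3/4$, all families and all net points $K_0$ satisfy
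$$|K_0|^2_{\mathbf S}\le c\log N\,\big[kL/d+dt+k\lambda(K_0)\big].$$
Fix vectors for which both this event and the event of part 1 occur.

If $\|K\|=1$ and $\|K-K_0\|\le1/d$, then $|K-K_0|_{\mathbf S}^2\le3kL/d^2$. Moreover, $\sqrt{\lambda(\cdot)}$ is a norm, being a multiple of the operator norm of a rearranged matrix. It satisfies $\lambda(\cdot)\le\|\cdot\|_2^2/d\le\|\cdot\|^2$. Thus, $\lambda(K_0)\le2\lambda(K)+2/d^2$. This proves (8) for $\|K\|=1$, and hence for all $K$ by homogeneity.

*Step 2: Reducing the number of Kraus operators.* Let $V$ be any contraction. By restricting to the support of $\sigma(V)$, we may assume that $\dim E\le d^2$. Suppose that $k\ge d$, and set $t=\lceil\sqrt{k/d}\rceil$.

Let $\Pi$ be the spectral projector of $\operatorname{Tr}_E(VV^\dagger)$ for the eigenvalues above $t$. Its rank is at most $d/t$. Write $V=(\Pi\otimes\mathbb 1)V+V'$. As an operator with a one-dimensional environment, $\Pi$ has $\lambda(\Pi)\le1/t$. So, by (8),
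$$|(\Pi\otimes\mathbb 1)V|^2_{\mathbf S}\le|\Pi|^2_{\mathbf S}\le c\log N\,[kL/d+d+k/t].\tag{9}$$

Next, let $\Gamma$ be a $t\times\dim E$ matrix with independent centered normal entries of variance $1/t$, and put $K=(\mathbb 1\otimes\Gamma)V'$. Then $\mathbb E\,\Phi_K=\Phi_{V'}$. By convexity of the operator norm,
$$|V'|^2_{\mathbf S}\le\mathbb E|K|^2_{\mathbf S}.$$

For the Gaussian series $K$, the sums in (G1) are $V'^\dagger V'$ and $t^{-1}\operatorname{Tr}_E(V'V'^\dagger)\otimes\mathbb 1$. Both are at most $\mathbb 1$, so $\mathbb E\|K\|^2\le c\log N$.

Furthermore, $\lambda(K)=\|\Gamma\sigma(V')^{1/2}\|^2$. For this series, the sums in (G1) are $\sigma(V')\preceq\sigma(V)$ and $t^{-1}(\operatorname{Tr}\sigma(V'))\mathbb 1\preceq t^{-1}\mathbb 1$. So, $\mathbb E\lambda(K)\le c\log N\,(\lambda(V)+1/t)$.

Now average (8) over $\Gamma$, and combine the result with (7) and (9). Since $k/t+dt\le3\sqrt{kd}$, a sufficiently large $c_0$ gives
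$$\sum_{j=1}^k\|\Phi_V(\psi_{\mathcal S_j})\|\le\kappa\Big[k\big(L/d+\lambda(V)\big)+\sqrt{kd}\Big].\tag{10}$$
For $k<d$, (10) follows from $\|\psi_{\mathcal S}\|\le\kappa$ and $k\le\sqrt{kd}$.

If every term on the left of (10) exceeds $\varepsilon$, then $k\varepsilon/2\le\kappa\sqrt{kd}$. That is, $k\le4\kappa^2d/\varepsilon^2$. ∎

## Appendix B: Proof of Lemma 3

The maps $\mathcal T_f(\rho)=\Pi_f\operatorname{Tr}_{A_1'}[\mathcal L(\rho)]\Pi_f$ are completely positive and trace non-increasing. Call $f$ *small* if $\operatorname{rank}\Pi_f\le d$.

Apply $\mathcal T_{f_i}$ first at the positions where $f_i$ is small. The result is positive and has trace at most 1. It is therefore bounded by the tensor product of $\Pi_{f_i}$ at those positions and $\mathbb 1_{A_1}$ at the others.

Applying the remaining maps gives the bound $\bigotimes_i\hat\gamma_{f_i}$, where $\hat\gamma_f=\Pi_f$ for small $f$, and $\hat\gamma_f=\mathcal T_f(\mathbb 1)$ otherwise. In both cases $\operatorname{Tr}\hat\gamma_f\le D_f$, so $\hat\gamma_f\preceq D_f\gamma_f$ for some state $\gamma_f$. ∎

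## Appendix C: Proof of Theorem 4

### Part 1

Fix an ensemble for which $\mathbf R$ satisfies (3), and put
$$\rho=\sum_{x_1}p(x_1)\theta^{x_1},\qquad I_1=I(X_1;B),\qquad I_2=I(X_2;B|X_1).$$
Let $\ell=\log(4db)$ and $D=\lfloor d/(4\ell^2)\rfloor$.

If $D=0$, then $R_1\le\log d\le\Delta$. In that case, let $\mathcal L$ be the identity channel, with trivial $E$. Alice 1 repeats the letter that maximizes $I(X_2;B|X_1=x_1)$, and $(0,I_2)$ is achievable by (1). Henceforth, assume that $D\ge1$, so that $D\ge d/(8\ell^2)$.

Call a triple *attainable* if some ensemble makes the three bounds in (1) at least as large as its components. Attainable triples form a convex set. Indeed, we can include a time-sharing variable $Q$ in each of $U,X_1,X_2$, and use $I(X_1X_2;B)\ge I(X_1X_2;B|Q)$. To achieve $[\beta\mathbf R-\Delta]_+$, it suffices to attain
$$\beta\,(\log d,\ I_2,\ I_1+I_2)-\Delta\,(1,1,1).\tag{11}$$

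*Cribbing channel.* Take orthonormal eigenvectors for the $4D$ smallest eigenvalues of $\rho$. Label them $|s,j\rangle$, with $s\in\{0,1,2,3\}$ and $j\in[D]$. The projector $\Pi$ onto their span satisfies $\operatorname{Tr}(\Pi\rho)\le4D/d\le\ell^{-2}$.

The channel $\mathcal L$ measures with $\mathbb 1-\Pi$ and the projectors $|s,j\rangle\langle s,j|$, and gives the outcome $Z$ to Alice 2. On the outcome $\mathbb 1-\Pi$, it forwards the post-measurement state. On any other outcome, it prepares a fixed state on $A_1'$.

*Pass mode.* Let $U=X_1$ and $X_2\sim p(\cdot|X_1)$, with the original states. Put $\delta_{x_1}=\operatorname{Tr}(\Pi\theta^{x_1})$. By the gentle measurement lemma [11], the state of $A_1'$ is within trace distance $\sqrt{\delta_{x_1}}+\delta_{x_1}/2$ of $\theta^{x_1}$. The average distance is thus at most $2/\ell$. By (F2), we attain
$$(0,\ I_2-6,\ I_1+I_2-6).\tag{12}$$
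This estimate does not depend on which states are prepared on the outcomes $(s,j)$.

Alternatively, Alice 1 sends $|0,j\rangle$ with uniform $j$, and Alice 2 sends a fixed state. This attains $(\log D,0,0)$. Averaging with (12) gives (11) with $\beta=1/2$.

### Part 2

For $\mathcal N_{\rm sub}$, we have $\kappa\le4c_0J^4$. By part 1 of Lemma 2, for large $J$, each $P_x$ has rank $r$ and satisfies $P_x\preceq2\psi_{\mathcal S_x}$.

Let $U=X_2$ be uniform, and let Alice 1 choose uniformly from an orthonormal basis of the range of $P_U$. The test always passes. Hence, $I(X_1X_2;B)=\tau J^2=J$, and $H(X_1|U)=\log r\ge J-7\log J-1$. This proves the first claim.

For the converse, apply part 2 of Lemma 2 with $L=r$ and $\varepsilon=J^{-2}/2$. For large $J$, every contraction $V$ with $\lambda(V)\le J^{-7}$ satisfies
$$\big|\{x:\|\Phi_V(P_x)\|>J^{-2}\}\big|\le16\kappa^2J^4d\le d^2.\tag{13}$$

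Giving Alice 2 the whole environment of $\mathcal L$ can only help. We may therefore assume that $\mathcal L(\rho)=V\rho V^\dagger$ for an isometry $V$. Let $\Pi_0$ be the spectral projector of $\sigma(V)$ for the eigenvalues above $J^{-7}$. Put $\Pi_1=\mathbb 1-\Pi_0$ and $V_f=(\mathbb 1\otimes\Pi_f)V$. Then
$$\operatorname{rank}\Pi_0\le J^7,\qquad\lambda(V_1)\le J^{-7},\qquad\Phi_V=\Phi_{V_0}+\Phi_{V_1}.$$

Consider codes with vanishing error. By Fano's inequality,
$$nR_1\le I(M_1;B^n|M_2)+o(n),\qquad n(R_1+R_2)\le I(M;B^n)+o(n).\tag{14}$$
Let $\alpha_i=\operatorname{Tr}(\Pi_0\rho_{E_i})$, evaluated on the message-averaged state before any cribbing measurement. Let $\alpha=\frac1n\sum_i\alpha_i$.

*The cribbing link.* The sequence $Y^n$ is determined by $X_2^n$ and $n$ test bits. Given $M_2$, the sequence $X_2^n$ is obtained by measuring $E^n$. Thus,
$$I(M_1;B^n|M_2)\le I(M_1;E^n)+n.\tag{15}$$

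Suppose that each $E_i$ is measured with $\{\Pi_0,\Pi_1\}$, with outcome $F_i$. The resulting map on $E^n$ is a uniform mixture of $2^n$ unitaries. It changes every entropy by an amount in $[0,n]$, so it reduces $I(M_1;E^n)$ by at most $n$.

To bound the information after this measurement, apply Lemma 3 with $D_0=J^7$ and $D_1=d$. Use (F1) with the state $2^{-n}\sum_{f^n}|f^n\rangle\langle f^n|\otimes\bigotimes_i\gamma_{f_i}$. By operator monotonicity of the logarithm,
$$I(M_1;F^nE^n)\le n+\sum_i\mathbb E\log D_{F_i}.$$
Consequently,
$$R_1\le(1-\alpha)J+7\log J+3+o(1).\tag{16}$$

*The link to Bob.* Let $\mathcal B$ be the set in (13) for $V_1$. By strict causality, $X_{2,i}$ can be generated before $\mathcal L$ acts on $A_{1,i}$. Their joint state has the form $\sum_x|x\rangle\langle x|\otimes\rho_x$, where $\sum_x\rho_x$ is the average state of $A_{1,i}$. For $x\notin\mathcal B$,
$$\Phi_V(P_x)\preceq V_0^\dagger V_0+J^{-2}\mathbb 1.$$
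It follows that $\Pr(Y_i\notin\mathcal B\cup\{\bot\})\le\alpha_i+J^{-2}$. Therefore,
$$H(Y_i)\le\log3+2J+(\alpha_i+J^{-2})J^2.$$
The erasures are independent of $(M,Y^n)$, so $I(M;B^n)\le\tau\sum_iH(Y_i)$. This gives
$$R_1+R_2\le\alpha J+3+o(1).\tag{17}$$
Adding (16) and (17) proves (5).

### Part 3

Apply the robustness condition to a maximally entangled input. If $I(A_0;A_1'|E)=0$, then $\rho_{A_0A_1'}$ is separable [17]. Hence,
$$\rho_{A_0A_1'}\preceq\rho_{A_0}\otimes\mathbb 1=\mathbb 1/d.$$
This Choi state is unchanged when $E$ is enlarged to the whole environment. So, $\lambda(V)\le1/d\le J^{-7}$ and $\Pi_0=0$. Thus, (17) holds with $\alpha=0$. ∎

## Appendix D: Proof of Theorem 5

### Part 1

Keep the notation and the measurement from part 1 of Appendix C. The case $D=0$ is handled as before. We will specify new states for the outcomes $(s,j)$, and let $E$ consist of $Z$ and a quantum register $G$.

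As in [1], [3], we use Shannon strategies. A strategy is a measurement of $E$, followed by a preparation of $A_2$. Consider the derived MAC whose second input selects one of finitely many strategies, which is then applied inside the channel. Its cribbing system is a copy of $Z$. A strictly-causal code for the derived MAC is a causal code for $\mathcal N\circ\mathcal L$. It therefore suffices to attain (11) for the derived MAC, with $\beta=2/3$.

Let $L=D\lceil8\ell^6\rceil$, so that $L\ge d\ell^4$. Let $T=(T_1,\dots,T_L)$ be i.i.d. according to $p_{X_1}$. Let $K=(K_1,K_2)$ be an independent uniform index in $[L/D]\times[D]$, which we identify with $[L]$. Generate the original ensemble by setting $X_1=T_K$. By the chain rule,
$$I_1=I(TK;B)\le I(T;B)+\log(L/D)+I(K_2;B|TK_1).\tag{18}$$

*Copy mode.* A value of $(T,K_1)$ specifies a sublist $v=(v_1,\dots,v_D)$. Suppose that $\mathcal L$ prepares $\theta^{v_j}$ on the outcome $(s,j)$. Alice 1 sends $|s,j\rangle$ with uniform $j$. Independently, Alice 2 draws a function $\xi$ on $[D]$ with independent values $\xi(j)\sim p_{X_2|X_1}(\cdot|v_j)$. Her strategy is to read $j$ from $Z$ and send $\zeta^{\xi(j)}$.

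The three bounds in (1) are then $\log D$, $a(v)$, and $a(v)+I(K_2;B|v)$, where
$$a(v)=\frac1D\sum_jI(X_2;B|X_1=v_j).$$
Their average over $(T,K_1)$ is
$$\big(\log D,\ I_2,\ I_2+I(K_2;B|TK_1)\big).\tag{19}$$
Only two coordinates vary. By Carathéodory's theorem, (19) is a convex combination of the triples of three sublists. Assign these sublists to $s=1,2,3$. Then (19) is attainable.

*Steer mode.* This mode uses ensemble steering [18] with a random sub-ensemble, as in measurement compression [19]. On the outcome $(0,j)$, the channel prepares a purification of $\rho$ on $A_1'G$.

Put $\rho_t=\frac1L\sum_k\theta^{t_k}$. By independence, $\mathbb E\|\rho_T-\rho\|_2^2\le1/L$. Hence,
$$\mathbb E\|\rho_T-\rho\|_1\le\sqrt{d/L}\le\ell^{-2}.$$
The state $\frac1L\sum_k|k\rangle\langle k|\otimes\theta^{t_k}$ is an extension of $\rho_t$. By Uhlmann's theorem and the Fuchs–van de Graaf inequalities [11], some channel on $G$ produces this extension up to trace distance $\|\rho_t-\rho\|_1^{1/2}$. We may take that channel to be a measurement with outcome $k$.

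The strategy indexed by $t$ performs this measurement and sends $\sum_{x_2}p(x_2|t_k)\zeta^{x_2}$. Let $U=T$, and let Alice 2 use the strategy $T$. Alice 1 sends $|0,j\rangle$ with uniform $j$. The state of $TB$ is within trace distance $1/\ell$ of the one in (18). By (F2), we attain
$$\big(\log D,\ 0,\ I(T;B)-4\big).\tag{20}$$
The measurement depends only on $U$, and not on Alice 2's message.

The pass mode still attains (12). By (18), the average of (12), (19), and (20) is at least (11) with $\beta=2/3$, since $\log(L/D)$ and $\log(d/D)$ are $O(\log\ell)$.

### Part 2

For $\mathcal N_{\rm st}$, we have $\kappa=4c_0J^2$. Let $r'$ be the largest power of two that does not exceed $d/J^4$, and partition $[d^2]$ into groups of size $r'$. By part 1 of Lemma 2 and the polar decomposition, each group admits orthonormal vectors $|e_x\rangle$ with
$$\big\||e_x\rangle-|\psi_x\rangle\big\|^2\le\kappa r'/d\le4c_0/J^2.$$
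Let $X_1=X_2$ be uniform, let $U$ be its group, and take $\theta^x=e_x$. The test fails with probability at most $4c_0/J^2$. Thus, $I(X_1X_2;B)\ge J(1-4c_0/J^2)\ge J-1$, while $H(X_1|U)\ge J-4\log J-1$. This proves the first claim.

For the converse, assume again that $\mathcal L$ is given by an isometry $V$. For $0\le f<J$, let $\Pi_f$ be the spectral projector of $\sigma(V)$ for the interval $(2^{-f-1},2^{-f}]$. Let $\Pi_J$ correspond to $[0,2^{-J}]$. With $V_f=(\mathbb 1\otimes\Pi_f)V$, we have
$$\lambda(V_f)\le2^{-f},\qquad\min\{d,\operatorname{rank}\Pi_f\}\le2^{f+1}.$$
Write $w=(f,y)$, where $y\in[d^2]\cup\{\bot\}$. Put $\psi_\bot=\mathbb 1$, and define the positive operators $O_w=\Phi_{V_f}(\psi_y)$ on $A_1$.

#### Step 1: A single-letter operator inequality

Let $h(g)=\min\{g,\sqrt g\}$. We construct positive weights $\nu(w)$ such that
$$\sum_y\nu(f,y)\le(J+1)^2d^22^{-f}\quad\text{for every }f,\tag{21}$$
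and, for every probability distribution $q$ on the pairs $w$,
$$\sum_wh\Big(\frac{q(w)}{\nu(w)}\Big)O_w\preceq C\,\mathbb 1,\qquad C=(J+1)(1+\kappa+6\kappa J^2).\tag{22}$$

Fix $f$. For powers of two $1\le L\le L'\le2^f$, set $\varepsilon=4\kappa\sqrt{L/L'}$. Both $L/d$ and $2^{-f}$ are at most $\sqrt{L/L'}$, so part 2 of Lemma 2 applies to $V_f$.

Let $\mathcal B_{L,L'}$ be the union of a maximal collection of disjoint sets with $|\mathcal S|\le L$ and $\|\Phi_{V_f}(\psi_{\mathcal S})\|>\varepsilon$. Then $|\mathcal B_{L,L'}|\le dL'/4$. By maximality,
$$\|\Phi_{V_f}(\psi_{\mathcal S})\|\le4\kappa\sqrt{L/L'}\quad\text{if }|\mathcal S|\le L\text{ and }\mathcal S\cap\mathcal B_{L,L'}=\emptyset.\tag{23}$$

Set $\nu(f,\bot)=1$. Let $\nu(f,x)$ be the maximum of $2^{-f}$ and all values $2/L'$ such that $x\in\mathcal B_{L,L'}$ for some $L$. The total weight is at most $1+d^22^{-f}+(J+1)^2d/2$, which implies (21).

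To prove (22), we divide the terms with a given $f$ into three classes.

(i) The term $y=\bot$ has norm at most 1.

(ii) Consider the letters with $q(f,x)\le\nu(f,x)$. Their coefficients $q/\nu$ lie in $[0,1]$. They sum to at most $d$, because $\nu\ge1/d$. Such a coefficient vector is a convex combination of indicators of sets of size at most $d$. By part 1 of Lemma 2, these terms contribute at most $\kappa$.

(iii) Consider a letter with $q(f,x)>\nu(f,x)$. Then $\nu(f,x)=1/L'$ and $q(f,x)\in(1/L,2/L]$, for some powers of two $2\le L\le L'\le2^f$. Fewer than $L$ letters correspond to a given pair $(L,L')$. None of them lies in $\mathcal B_{L,L'}$, since its weight would then be at least $2/L'$. Their coefficients are at most $\sqrt{2L'/L}$. By (23), they contribute at most $4\sqrt2\,\kappa\le6\kappa$. There are at most $J^2$ pairs.

Summing over $f$ gives (22).

#### Step 2: Auxiliary labels

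Since $A_2$ is classical, Alice 2's non-causal strategy is described by a POVM $\{\Lambda^{m_2}_{x^n}\}$ on $E^n$. Let $\Theta_{x|x}=\psi_x$ and $\Theta_{\bot|x}=\mathbb 1-\psi_x$, with $\Theta_{y|x}=0$ otherwise. Let $\omega^{m_1}=\mathcal L^{\otimes n}(\rho^{m_1})$. Then
$$p(y^n|m)=\operatorname{Tr}\big[\Omega^{m_2}_{y^n}\,\omega^{m_1}\big],\qquad\Omega^{m_2}_{y^n}=\sum_{x^n}\Big(\bigotimes_i\Theta_{y_i|x_i}\Big)\otimes\Lambda^{m_2}_{x^n}.$$

Define another probability distribution by
$$Q(f^n,y^n|m)=\operatorname{Tr}\big[\Omega^{m_2}_{y^n}\,\Pi_{f^n}\omega^{m_1}\Pi_{f^n}\big].$$
By (F3), $p(y^n|m)\le(J+1)^nQ(y^n|m)$.

We attach labels $F^n$ to the actual experiment by drawing them from $Q(f^n|y^n,m)$, independently of the erasures. They are used only in the analysis. The sequence $W_i=(F_i,Y_i)$ satisfies
$$p(w^n|m)\le(J+1)^nQ(w^n|m).\tag{24}$$

For every $\mathcal I\subseteq[n]$, the corresponding marginal of $Q$ obeys
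$$Q(w_{\mathcal I}|m)\le\operatorname{Tr}\Big[\rho^{m_1}_{\mathcal I}\bigotimes_{i\in\mathcal I}O_{w_i}\Big],\tag{25}$$
where $\rho^{m_1}_{\mathcal I}$ is the reduced input state. To see this, first sum over $y_j$ for $j\notin\mathcal I$. Next, use $\Theta_{y|x}\preceq\psi_y$ and $\sum_{x^n}\Lambda^{m_2}_{x^n}=\mathbb 1$. Finally, sum over $f_j$ for $j\notin\mathcal I$, using $\sum_fV_f^\dagger V_f=\mathbb 1$.

Put $\bar f=\frac1n\sum_i\mathbb EF_i$.

#### Step 3: The cribbing link

Write $x^n\sim y^n$ if $y_i\in\{x_i,\bot\}$ for all $i$. Take the states $\gamma_f$ from Lemma 3, with $D_f=2^{f+1}$, and define
$$\mu(w^n|m_2)=\big(2(J+1)\big)^{-n}\sum_{x^n\sim y^n}\operatorname{Tr}\Big[\Lambda^{m_2}_{x^n}\bigotimes_i\gamma_{f_i}\Big].$$
Each $x^n$ is compatible with exactly $2^n$ sequences $y^n$, so $\mu$ is a probability distribution. By (24), $\Theta_{y|x}\preceq\mathbb 1$, and Lemma 3,
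$$p(w^n|m)\le2^n(J+1)^{2n}\Big(\prod_i2^{f_i+1}\Big)\mu(w^n|m_2).$$
Since $\mu$ does not depend on $m_1$, (F1) gives
$$\tfrac1nI(M_1;B^n|M_2)\le\tfrac1nI(M_1;W^n|M_2)\le\bar f+2+2\log(J+1).\tag{26}$$

#### Step 4: The link to Bob

Let $S_i=1$ if the $i$th output is not erased, and $S_i=0$ otherwise. Let $\tilde B_i$ equal $W_i$ if $S_i=1$, and the erasure symbol otherwise. Let $q_i$ be the conditional distribution of $W_i$ given $(M,\tilde B^{i-1})$, chosen arbitrarily on histories of probability zero. Define
$$G_i=q_i(W_i)/\nu(W_i).$$

By (21), the numbers $\nu(f,y)2^f/((J+1)^3d^2)$ sum to at most 1. Since $B^n$ is a function of $\tilde B^n$, the chain rule and (F1) give
$$I(M;B^n)\le\frac12\sum_iI(M\tilde B^{i-1};W_i)\le\frac12\sum_i\mathbb E\log G_i+\frac n2\big(2J-\bar f+3\log(J+1)\big).\tag{27}$$

It remains to bound the sum on the right. Define
$$\Xi_i=\begin{cases}h(G_i)&\text{if }S_i=1,\\ \max\{1,h(G_i)\}&\text{if }S_i=0.\end{cases}$$
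For every $g>0$, we have $h(g)\max\{1,h(g)\}=g$. As $S_i$ is a fair bit that is independent of $G_i$,
$$\mathbb E\log\Xi_i=\tfrac12\,\mathbb E\log G_i.\tag{28}$$

Fix $M=m$ and $S^n=s^n$. Using $\max\{1,h\}\le1+h$,
$$\prod_i\Xi_i\le\sum_{\mathcal I\supseteq\{i:\,s_i=1\}}\ \prod_{i\in\mathcal I}h(G_i).$$
For each such $\mathcal I$, the distribution $q_i$ depends on $w^n$ only through the $w_j$ with $j\in\mathcal I$ and $j<i$. By (24) and (25),
$$\mathbb E\Big[\prod_{i\in\mathcal I}h(G_i)\,\Big|\,m,s^n\Big]\le(J+1)^n\operatorname{Tr}\Big[\rho^{m_1}_{\mathcal I}\sum_{w_{\mathcal I}}\bigotimes_{i\in\mathcal I}h\Big(\frac{q_i(w_i)}{\nu(w_i)}\Big)O_{w_i}\Big].$$
Sum over the indices in decreasing order, and apply (22) at each step. All tensor factors are positive, so the trace is at most $C^{|\mathcal I|}\le C^n$.

Therefore, $\mathbb E\prod_i\Xi_i\le(2(J+1)C)^n$. By Jensen's inequality and (28),
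$$\frac12\sum_i\mathbb E\log G_i\le n\log\big(2(J+1)C\big)\le cn\log J.$$
Substituting in (27), we obtain
$$\tfrac1nI(M;B^n)\le J-\tfrac12\bar f+c\log J.\tag{29}$$
Adding (26) to twice (29) eliminates $\bar f$. Together with (14), this proves (6). ∎

## Appendix E: Proof of Theorem 6

### Part 1

Refining the outcome of the instrument can only help Alice 2. We may thus assume that
$$\mathcal L(\rho)=\sum_zK_z\rho K_z^\dagger\otimes|z\rangle\langle z|.$$
The numbers $\mu(z)=\|K_z\|_2^2/d$ form a probability distribution. Let $\Pi_z$ project onto the $r$ leading left singular vectors of $K_z$. Since $r+1\ge d/J^7$,
$$\|(\mathbb 1-\Pi_z)K_z\|^2\le J^7\mu(z),\qquad\|\Pi_zK_z\|^2\le d\,\mu(z).\tag{30}$$

*The cribbing link.* Consider an auxiliary experiment in which $A_{1,i}'$ is measured with $\{\mathbb 1-\Pi_{Z_i},\Pi_{Z_i}\}$, with outcomes $F_i=0,1$, respectively. This does not change the distribution of $(M_1,Z^n)$. Let $\alpha_i=\Pr(F_i=0)$ and $\alpha=\frac1n\sum_i\alpha_i$.

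By (30), $p(z^n,f^n|m_1)\le\prod_iD_{f_i}\mu(z_i)$, with $D_0=J^7$ and $D_1=d$. Apply (F1) with the distribution $2^{-n}\prod_i\mu(z_i)$. Together with (14) and (15), this gives
$$R_1\le(1-\alpha)J+7\log J+2+o(1).\tag{31}$$

*The link to Bob.* Since $\lambda(\Pi_z)=r/d\le J^{-7}$, (13) shows that the set $\mathcal B_z=\{x:\|P_x\Pi_z\|>1/J\}$ has at most $d^2$ elements. For $x\notin\mathcal B_z$ and a unit vector $v$, we have $\|P_xv\|\le\|(\mathbb 1-\Pi_z)v\|+1/J$. Hence,
$$P_x\preceq(\mathbb 1-\Pi_z)+(3/J)\mathbb 1.$$
In the actual experiment, $X_2^n$ is generated from $(M_2,Z^n)$. Thus, $\Pr(Y_i\notin\mathcal B_{Z_i}\cup\{\bot\})\le\alpha_i+3/J$, and
$$H(Y_i|Z_i)\le\log3+2J+(\alpha_i+3/J)J^2.$$

For a fixed set $\mathcal I$ of unerased positions, the Holevo bound gives $I(M;Z_{\mathcal I})\le|\mathcal I|J$. Therefore,
$$I(M;Y_{\mathcal I})\le\sum_{i\in\mathcal I}\big(J+H(Y_i|Z_i)\big).$$
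Averaging over the erasures, with $\tau=1/J$, we obtain
$$R_1+R_2\le\alpha J+7+o(1).$$
Adding (31) proves part 1.

### Part 2

Take the perfect-cribbing ensemble from part 2 of Appendix C, with $X_1$ specifying both the subspace and the basis vector. Then $I_1=J$. Use only the steer mode of Appendix D.

The output is erased with probability $1-1/J$. So, for large $J$,
$$I(T;B)=I_1-I(K;B|T)\ge J-\frac{\log L}{J}\ge J-2.$$
Also, $\log D\ge J-c\log J$. The claim now follows from (20). ∎
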